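\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof that good-cover codes need not be open convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why should a neural code fail to be convex when there is no topological reason for it to fail? Lienkaemper, Shiu, and Woodstock found a code on five neurons that is realized by a good cover but, in every dimension, has no realization by convex open sets. Their proof, like the later proofs known to us, goes through a lemma about lines that meet three convex open sets. We prove their theorem without this lemma. Non-convexity follows from a single minimization: we take a point nearest to a line segment, and a small step toward one endpoint produces a nearer one. We also write down a good cover in coordinates and verify it, so the proof is self-contained.
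\end{abstract}

\noindent {\bf Keywords:} neural code, convex open set, good cover, nearest point

\vskip .1in
\noindent {\bf MSC codes:} 52A20, 52A37, 92C20

\section{Introduction}

An animal's location is reflected in the activity of its place cells, a class of neurons in the hippocampus~\cite{okeefe}. Each such cell is active in its own roughly convex part of the environment. In the usual model, every neuron is assigned a convex open set, and one records which combinations of neurons can be active together. The resulting list is a {\em convex code}~\cite{neural-ring}.

What prevents a code from being convex? The first answers came from topology. Giusti and Itskov~\cite{no-go} described {\em local obstructions}, which rule out realizations by good covers, and in particular by convex open sets. Curto {\em et al.}~\cite{what-makes} showed that nothing else can go wrong on four or fewer neurons. Lienkaemper, Shiu, and Woodstock~\cite[Theorem~3.1]{LSW} then showed that topology does not suffice on five neurons, by exhibiting a good-cover code that is not convex.

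Their proof of non-convexity has two parts. The first is a {\em three-set lemma}~\cite[Lemma~3.2]{LSW}: if the pairwise intersections of three convex open sets all equal one nonempty set, then a line that meets all three sets also meets their intersection. The second part builds three such sets from a realization of the code, and uses connectedness to find a line that violates the lemma.

Both parts have since been developed further. Jeffs extended the lemma to ``sunflowers'' with more sets, first by induction on the dimension~\cite{sunflowers} and then via Tverberg's theorem~\cite{embedding}; he credits Rosen with a proof via Radon's theorem. Ruys de Perez {\em et al.}~\cite{wheels} turned the second part into a general criterion, called a wheel. The most economical complete proof of non-convexity that we know is the recent one of Liu~\cite[\S 4]{liu}. It consists of a standard fact about line segments, a sharpened three-set lemma, and the connectedness argument. One is led to ask:

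\begin{question} \label{q:direct}
Is there a direct proof of non-convexity, one that needs neither the three-set lemma nor a generalization of it?
\end{question}

We show that there is (Theorem~\ref{thm:main}). Of the three ingredients in Liu's proof, we keep only the standard fact about line segments. The other two are replaced by one short argument: we minimize the distance to a segment over a compact set, and then move the minimizer. There is no third point to locate on the segment, and no pair of perturbed points to construct and average.

Several ideas in this argument are borrowed. The triangle in which we work is the one used in~\cite{LSW}, as is the idea of nudging a boundary point into an overlap of two open sets. Contradicting the minimality of a distance to a segment is a technique of Cruz {\em et al.}~\cite[Lemma~2.9]{cruz}, also used by Goldrup and Phillipson~\cite[Theorem~4.1]{GP}; they applied it to other codes, in order to exclude realizations by {\em closed} convex sets. Jeffs's induction~\cite[\S 2]{sunflowers} also starts from a nearest point and the segments leaving it. What we add is the observation that two of the five sets cover the whole triangle, and that each of the two supplies a direction in which the distance decreases.

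\section{Background} \label{sec:background}

Here we fix terminology, following~\cite{LSW}. We write $[n]=\{1,\dots,n\}$ and abbreviate a set such as $\{1,2,3\}$ to $123$. The closure and convex hull of $A\subseteq\R^d$ are denoted by $\overline{A}$ and $\conv A$, and $\dist(x,A)$ is the Euclidean distance from $x$ to $A$.

\subsection{Neural codes}

\begin{definition}
A {\em neural code} on $n$ neurons is a family $\CC$ of subsets of $[n]$, its {\em codewords}. Given sets $U_1,\dots,U_n\subseteq\R^d$, the {\em codeword at} a point $x\in\R^d$ is $\{i \mid x\in U_i\}$. The sets {\em realize} $\CC$ if the codewords at the points of $\R^d$ are exactly the members of $\CC$.
\end{definition}

For nonempty $\sigma\subseteq[n]$, we put $U_\sigma:=\bigcap_{i\in\sigma}U_i$.

\begin{definition}
A neural code is:
\begin{enumerate}
\item a {\em good-cover code} if, for some $d$, it is realized by open subsets of $\R^d$ such that each $U_\sigma$ is empty or contractible.
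\item {\em convex} (or {\em open convex}) if, for some $d$, it is realized by convex open subsets of $\R^d$.
\end{enumerate}
\end{definition}

\subsection{Local obstructions}

Let $\Delta(\CC)$ be the simplicial complex of all subsets of codewords of $\CC$. In one of several equivalent formulations~\cite{what-makes}, $\CC$ has a {\em local obstruction} if some nonempty $\sigma\in\Delta(\CC)\setminus\CC$ has a non-contractible link in $\Delta(\CC)$. The next result, due to Giusti and Itskov~\cite{no-go} (see also~\cite[\S 2.3]{LSW}), explains the interest of Theorem~\ref{thm:main} but is not used to prove it.

\begin{proposition} \label{prop:GI}
A good-cover code has no local obstructions.
\end{proposition}

\section{A non-convex good-cover code, via a nearest point} \label{sec:main}

We now prove the theorem of Lienkaemper, Shiu, and Woodstock. By Proposition~\ref{prop:GI}, it implies that a code without local obstructions can fail to be convex. Maximal codewords are in bold.

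\begin{theorem}[{\cite[Theorem~3.1]{LSW}}] \label{thm:main}
The five-neuron code
\begin{align} \label{eq:code}
\CC ~=~ \{\mathbf{2345},~\mathbf{123},~\mathbf{134},~\mathbf{145},~13,~14,~23,~34,~45,~3,~4,~\emptyset\}
\end{align}
is a good-cover code and is not convex.
\end{theorem}

We use one textbook fact~\cite[Theorem~6.1]{rockafellar}, and include its usual proof (as in~\cite[Lemma~4.1]{liu}).

\begin{lemma} \label{lem:segment}
Let $U\subseteq\R^d$ be convex and open. If $q\in\overline U$, $a\in U$, and $0<t<1$, then $(1-t)q+ta\in U$.
\end{lemma}

\begin{proof}
Choose $y\in U$ so close to $q$ that $a':=a+\frac{1-t}{t}(q-y)$ lies in $U$. Then $(1-t)q+ta=(1-t)y+ta'\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The code is a good-cover code.} As in~\cite{LSW}, we use unions of rectangles. Take the intervals $I_2=(0,1)$, $I_3=(0,3)$, $I_4=(2,5)$, $I_5=(4,5)$ and the strip $S=(0,5)\times(0,1)$, and define open sets in $\R^2$ by
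\[
U_1:=(0,5)\times(2,3), \qquad U_i:=S\cup\bigl(I_i\times(0,3)\bigr) \quad (i=2,3,4,5).
\]
Outside $(0,5)\times(0,3)$, the codeword is $\emptyset$. Inside, it is $2345$ at heights below $1$. At heights in $[1,2]$, it is $23$, $3$, $34$, $4$, $45$ over $(0,1)$, $[1,2]$, $(2,3)$, $[3,4]$, $(4,5)$, respectively. Above height $2$, neuron $1$ is added to these five codewords (Figure~\ref{fig}, left). So the sets realize $\CC$.

Now let $\emptyset\neq\sigma\subseteq\{2,3,4,5\}$ and $I_\sigma:=\bigcap_{i\in\sigma}I_i$. The set $U_\sigma=S\cup(I_\sigma\times(0,3))$ is either $S$ or a union of two overlapping rectangles, so it is star-shaped. The remaining intersections are $U_1$ and the sets $U_1\cap U_\sigma=I_\sigma\times(2,3)$, each of which is a rectangle or is empty. Hence every nonempty intersection is contractible.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05]
\draw (0,0) rectangle (5,3);
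\draw (0,1)--(5,1);
\draw (0,2)--(5,2);
\foreach \x in {1,2,3,4} {\draw (\x,1)--(\x,3);}
\node at (2.5,0.5) {$2345$};
\foreach \x/\w in {0.5/23,1.5/3,2.5/34,3.5/4,4.5/45} {
  \node at (\x,1.5) {$\w$};
  \node at (\x,2.5) {$1\w$};
}
\begin{scope}[xshift=6.8cm]
\fill[gray!30] (3,3)--(2,2)--(3.2,1.2)--(4.1,1.9)--cycle;
\draw (0,0)--(3,3)--(6,0);
\draw[very thick] (0,0)--(6,0);
\draw[dashed] (3.2,1.2)--(0,0);
\fill (0,0) circle (0.05) node[left] {$a$};
\fill (6,0) circle (0.05) node[right] {$b$};
\fill (3,3) circle (0.05) node[above] {$z$};
\fill (3.2,1.2) circle (0.05) node[below right] {$q$};
\fill (2.24,0.84) circle (0.05) node[below right] {$q'$};
\node at (3.05,2.05) {$T\cap\overline Z$};
\node[above] at (4.5,0) {$L$};
\end{scope}
\end{tikzpicture}
\caption{Left: the codewords of the good cover. Right: in a convex realization, the point $q'$ would have to lie in $Z$, although it is nearer to $L$ than $q$ is.}
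\label{fig}
\end{figure}

\medskip
\noindent
{\em The code is not convex.} Suppose that convex open sets $U_1,\dots,U_5\subseteq\R^d$ realize $\CC$, and let $Z:=U_{2345}$. From the list~\eqref{eq:code} we read off that
\begin{align} \label{eq:relations}
U_1\subseteq U_3\cup U_4, \qquad U_2\cap U_4=U_3\cap U_5=Z, \qquad U_1\cap Z=\emptyset.
\end{align}
Pick $a\in U_{123}$, $b\in U_{145}$, and $z\in Z$. Let $L:=\conv\{a,b\}\subseteq U_1$ and $T:=\conv\{a,b,z\}$. Every point of $L$ lies in $U_3$ or $U_4$, and $z$ lies in both. As $T$ is the union of the segments from $z$ to points of $L$, it follows that $T\subseteq U_3\cup U_4$.

Let $q$ be a point of the nonempty compact set $T\cap\overline Z$ that is nearest to $L$. By the symmetry $2\leftrightarrow5$, $3\leftrightarrow4$, $a\leftrightarrow b$, we may assume that $q\in U_4$. For small $t\in(0,1)$, the point
\[
q':=(1-t)q+ta~\in~T
\]
is still in the open set $U_4$. It is also in $U_2$, by Lemma~\ref{lem:segment}, because $q\in\overline Z\subseteq\overline{U_2}$ and $a\in U_2$. By~\eqref{eq:relations}, then, $q'\in Z$ and so $q'\notin L$. The map $x\mapsto(1-t)x+ta$ sends $L$ into itself and multiplies distances by $1-t$. Therefore
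\[
0~<~\dist(q',L)~\leq~(1-t)\dist(q,L).
\]
Thus $q'\in T\cap\overline Z$ is strictly nearer to $L$ than $q$ is, a contradiction.
\end{proof}

\begin{remark}
The non-convexity argument uses only the codewords $123$, $145$, $2345$ and the relations~\eqref{eq:relations}. It therefore applies unchanged to $\CC\cup\{25\}$, which is the code treated in~\cite[Theorem~4.3]{liu}. On the other hand, every proof must use openness, since $\CC$ can be realized by closed convex sets~\cite[\S 2.3]{cruz}.
\end{remark}

We never used the order of points along $L$, so $L$ can just as well be a polytope. This gives the following statement. The situation above is the case $K=U_1$, $(A_1,B_1)=(U_2,U_4)$, $(A_2,B_2)=(U_5,U_3)$.

\begin{proposition} \label{prop:pairs}
Let $m\geq1$, and let $A_1,B_1,\dots,A_m,B_m\subseteq\R^d$ be convex open sets such that the intersections $A_i\cap B_i$ all equal one nonempty set $Z$. If a convex set $K$ meets every $A_i$ and is contained in $B_1\cup\dots\cup B_m$, then $K$ meets $Z$.
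\end{proposition}

\begin{proof}
Suppose that $K\cap Z=\emptyset$. Pick $a_i\in K\cap A_i$ and $z\in Z$, and let $L:=\conv\{a_1,\dots,a_m\}\subseteq K$ and $T:=\conv(L\cup\{z\})$. The $B_i$ cover $L$ and all contain $z$, so they cover $T$. Let $q\in T\cap\overline Z$ be nearest to $L$, and choose $i$ with $q\in B_i$. For small $t\in(0,1)$, openness of $B_i$ and Lemma~\ref{lem:segment} place $q':=(1-t)q+ta_i$ in $T\cap A_i\cap B_i=T\cap Z$. As before, $0<\dist(q',L)\leq(1-t)\dist(q,L)$, which contradicts the choice of $q$.
\end{proof}

\section{Discussion}

We have seen that the non-convexity of the code~\eqref{eq:code} comes down to the relations~\eqref{eq:relations} and the existence of a nearest point. Our argument bypasses the three-set lemma and does not reprove it. That lemma and its generalizations have other uses, such as lower bounds on embedding dimension~\cite{embedding}, which we do not address.

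Two questions arise from Proposition~\ref{prop:pairs}. When $K$, the $A_i$, and the $B_i$ are all of the form $U_\sigma$, the intersection and covering conditions in the proposition can be checked on the list of codewords. For each $m$, this gives a combinatorial sufficient condition for non-convexity. First, does some $m\geq3$ detect a code that has neither a local obstruction nor a wheel in the sense of~\cite{wheels}? Second, the full-strength sunflower theorem of~\cite{sunflowers} depends on the ambient dimension, whereas Proposition~\ref{prop:pairs} does not. Can that theorem nevertheless be proved by a single minimization?

\end{document}
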